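# Generic Linear Convergence of Extragradient-Type Methods for Non-Lipschitz Strongly Monotone or Stratified Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $b\in\mathcal Au+\mathcal Bu$ in a real Hilbert space, where $\mathcal A$ is maximal monotone and $\mathcal B$ is monotone and uniformly continuous on bounded sets (in finite dimension, merely continuous). We give an extragradient-type method that uses no constants of the problem, converges weakly whenever a solution exists, and converges linearly for generic data in two senses. First, if the space is separable and $\mathcal A+\mathcal B$ is strongly monotone, the rate is linear at almost every solution in each finite-dimensional stratum of $\mathcal A$, under strict complementarity. No further regularity of either operator is needed. Second, in $\mathbb R^d$ the rate is linear for almost every solvable $b$ if $\mathcal B$ is stratified, for example semialgebraic, with $\mathcal A$ arbitrary and without strong monotonicity. In both cases $\mathcal B$ may fail to be Lipschitz at the solution. The first result rests on an extension of Mignot's differentiability theorem to the sets where a monotone operator is multivalued. In contrast, Tseng's method and the contraction-type method, with the usual line search and zero or small inertia, can converge like an arbitrarily small power of $1/k$ on a semialgebraic strongly monotone problem, for open sets of right-hand sides and starting points.

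**Keywords:** Monotone operator; Variational inclusion; Extragradient method; Line search; Mignot's theorem; Linear convergence

**Mathematics Subject Classification:** 47H05; 47J25; 65K15; 90C31

## 1 Introduction

Variational inequalities, sparse recovery models and many equilibrium problems share one form. Let $\mathcal H$ be a real Hilbert space, $\mathcal A:\mathcal H\rightrightarrows\mathcal H$ maximal monotone, $\mathcal B:\mathcal H\to\mathcal H$ continuous and monotone, and $b\in\mathcal H$. The monotone variational inclusion problem is
$$\text{find } u^*\in\mathcal H \text{ such that } b\in\mathcal Au^*+\mathcal Bu^*. \tag{1}$$
Splitting methods use values of $\mathcal B$ and the resolvents $J_{\lambda\mathcal A}=(I+\lambda\mathcal A)^{-1}$. We write
$$\Phi_\lambda(w,x)=J_{\lambda\mathcal A}\big(w-\lambda(\mathcal Bx-b)\big).$$
The extragradient method of Korpelevich [10] is
$$v_k=\Phi_\lambda(u_k,u_k),\qquad u_{k+1}=\Phi_\lambda(u_k,v_k). \tag{2}$$
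For variational inequalities, Tseng [21] proved its linear convergence under Lipschitz continuity and an error bound.

Without a Lipschitz constant, one usually fixes $s>0$ and $\mu,\sigma\in(0,1)$ and takes the largest $\lambda\in\{s,s\mu,s\mu^2,\dots\}$ that passes the *norm test* [9, 22]
$$\lambda\|\mathcal Bw-\mathcal Bv\|\le\sigma\|w-v\|,\qquad v=\Phi_\lambda(w,w). \tag{3}$$
With this choice of $\lambda_k$, consider
$$\begin{cases}w_k=u_k+\vartheta_k(u_k-u_{k-1}),\qquad v_k=\Phi_{\lambda_k}(w_k,w_k),\\ \phi_k=w_k-v_k-\lambda_k(\mathcal Bw_k-\mathcal Bv_k),\\ u_{k+1}=w_k-\theta_k\phi_k.\end{cases} \tag{4}$$
Tseng's splitting method [22] is the case $\theta_k=1$, $\vartheta_k=0$. The inertial contraction-type method of Babu, Irfan, Yao and Zhao [5] uses
$$\theta_k=\gamma\,\frac{\langle w_k-v_k,\phi_k\rangle}{\|\phi_k\|^2},\qquad\gamma\in(0,2). \tag{5}$$

The aim of [5] is fast convergence without Lipschitz continuity, and a linear rate is stated there for strongly monotone $\mathcal A$. Its proof needs a positive lower bound on $\lambda_k$. Theorem 6.2 below shows that this bound and the linear rate can both fail. Other recent work gives convergence without a rate for continuous $\mathcal B$ [20], or polynomial rates for Hölder continuous operators [19, 23].

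We ask whether the linear rate holds for *typical* data. By Mignot's theorem [15], a monotone operator on $\mathbb R^d$ is differentiable almost everywhere. This does not answer the question, because a multivalued $\mathcal A$ typically places the solution in a null set, and $\mathcal B$ may be singular exactly there. This happens in the model
$$\min_u\ \tfrac12\|Qu-q\|^2+c_1\sum_i|u_i|^\alpha+c_2\|u\|_1,\qquad1<\alpha<2,$$
considered in [5]. Its differentiable part has a non-Lipschitz gradient at every sparse vector. The theory of partial smoothness gives generic identification of an active manifold [7, 12] and local linear rates [13], but those rates assume a smooth forward operator.

We prove the following for $\mathcal B$ uniformly continuous on bounded sets.

1. **Almost every solution.** Let $\mathcal H$ be separable and $\mathcal A+\mathcal B$ strongly monotone. Let $\Sigma_m$ be the set where $\mathcal Au$ has nonempty interior in an affine subspace of finite codimension $m$ containing it. For almost every $u^*\in\Sigma_m$ with respect to $m$-dimensional Hausdorff measure, and every $b$ in the relative interior of $(\mathcal A+\mathcal B)u^*$, Algorithm 3.2 converges linearly.
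2. **Almost every right-hand side.** In $\mathbb R^d$, for any $\mathcal A$ and any stratified $\mathcal B$, the same algorithm converges linearly for almost every solvable $b$.
3. **Failure of the standard methods.** Both conclusions are false for Tseng's method and for (4)–(5), for every $s,\mu,\sigma,\gamma$, when the inertia is zero or sufficiently small.

If $\mathcal A$ is a subdifferential, a plain inertial extragradient method with an inner-product test (Algorithm 3.3) has property 1. It also has property 2 when both operators are definable in an o-minimal structure. All these rates are asymptotic: we do not bound the time before the linear phase begins.

The mechanism is as follows. Near a generic solution, points produced by the resolvent at distance $r$ lie within $O(r^2)$ of a tangent subspace. Monotonicity forces the tangential part of $\mathcal B$ to be Lipschitz there, up to an error $o(r)$. The normal part may be very rough, but it enters the estimates only through inner products with vectors of size $O(r^2)$.

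Section 2 collects definitions and known results. Section 3 presents the algorithms and proves weak convergence. Section 4 proves linear convergence under a local condition, and Section 5 shows that this condition is generic. Section 6 treats signal recovery and the counterexamples.

## 2 Preliminaries

We write $D(\cdot)$ and $G(\cdot)$ for domain and graph, and $P_V$ for the orthogonal projection onto a closed subspace $V$. The operator $\mathcal T=\mathcal A+\mathcal B$ is maximal monotone.

We use the following standard facts [6]. A maximal monotone operator has closed convex values and firmly nonexpansive resolvents, and its graph is sequentially closed for weak–strong convergence. A point $u$ solves (1) if and only if $u=\Phi_\lambda(u,u)$. Since $\Phi_\lambda(w,w)$ is the resolvent at $w$ of $\mathcal A$ plus a constant,
$$\|w-\Phi_\lambda(w,w)\|\ \text{ is nondecreasing in }\lambda,\qquad\lambda^{-1}\|w-\Phi_\lambda(w,w)\|\ \text{ is nonincreasing in }\lambda. \tag{6}$$

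**Definition 2.1.** A method *converges linearly* if it stops at a solution, or if there are a solution $u^*$, $C>0$ and $q<1$ such that its output after $n$ evaluations of $\mathcal B$ and of resolvents is within $Cq^n$ of $u^*$. Rejected trials are counted.

**Definition 2.2.** Let $\mathcal M$ be maximal monotone and $m\ge0$ an integer. The *stratum* $\Sigma_m(\mathcal M)$ consists of those $u$ for which $\mathcal Mu$ lies in a closed affine subspace of codimension $m$ and has nonempty interior $\operatorname{ri}\mathcal Mu$ relative to it.

In $\mathbb R^d$ the strata partition $D(\mathcal M)$. Clearly $\Sigma_m(\mathcal T)=\Sigma_m(\mathcal A)$. The condition $b\in\operatorname{ri}\mathcal Tu^*$ is *strict complementarity*.

**Definition 2.3.** A map $\mathcal B$ on $\mathbb R^d$ is *stratified* if $\mathbb R^d$ is a countable union of embedded $C^2$ submanifolds, on each of which the restriction of $\mathcal B$ is locally Lipschitz.

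By cell decomposition [8], every map definable in an o-minimal structure is stratified, with finitely many definable manifolds. This includes semialgebraic maps and maps built with real powers, exponentials and logarithms. Cell decomposition also shows that the boundary of a definable set is Lebesgue null.

**Lemma 2.4** (Mignot [15]). *Let $\mathcal M$ be maximal monotone on $\mathbb R^m$. For almost every $x\in D(\mathcal M)$, the set $\mathcal Mx$ is a singleton $\{y\}$, and there is a matrix $K$ such that $y'=y+K(x'-x)+o(\|x'-x\|)$ as $x'\to x$, uniformly over $y'\in\mathcal Mx'$.*

**Lemma 2.5** (Rockafellar [16]). *If $\mathcal M$ is maximal monotone on a Hilbert space, then $\operatorname{int}\operatorname{conv}D(\mathcal M)\subset D(\mathcal M)$.*

**Lemma 2.6** (Opial; see [6]). *Let $\Omega\neq\emptyset$. If $\|u_k-u\|$ converges for each $u\in\Omega$ and all weak sequential cluster points of $\{u_k\}$ lie in $\Omega$, then $\{u_k\}$ converges weakly to a point of $\Omega$.*

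## 3 Weak Convergence

The following assumption is in force from now on.

**Assumption 3.1.** The operator $\mathcal A$ is maximal monotone. The operator $\mathcal B:\mathcal H\to\mathcal H$ is monotone and uniformly continuous on bounded sets.

In particular, $\mathcal B$ is bounded on bounded sets.

**Algorithm 3.2** (Contraction-type method with extragradient runs).

**Initialization:** Choose $s>0$, $\mu,\sigma\in(0,1)$, $\gamma\in(0,2)$ and $u_1\in\mathcal H$. Choose a sequence $\{\ell_k\}$ in $\{2^{-1},2^{-2},\dots\}$ that takes each value infinitely often. Set $k=1$.

**Step 1:** With $w_k=u_k$, compute $\lambda_k,v_k,\phi_k$ by (3) and (4). If $\phi_k=0$, output $v_k$ and stop. Otherwise compute $u_{k+1}$ by (4)–(5), and put $\varepsilon_k=\|\phi_k\|/\lambda_k$.

**Step 2:** Output $x_0=v_k$. For $t=0,1,\dots$, compute
$$y_t=\Phi_{\ell_k}(x_t,x_t),\qquad x_{t+1}=\Phi_{\ell_k}(x_t,y_t).$$
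Output $x_{t+1}$ and continue as long as
$$\|x_t-y_t\|+\|x_t-x_{t+1}\|\le\sqrt{\varepsilon_k}\;\ell_k^3(1-\ell_k^3)^t. \tag{7}$$

**Step 3:** When (7) fails, set $k:=k+1$ and go to Step 1.

For subdifferentials, a simpler method is available.

**Algorithm 3.3** (Inertial extragradient method for $\mathcal A=\partial g$, with $g$ proper, convex and lower semicontinuous).

**Initialization:** Choose $s>0$, $\mu,\sigma\in(0,1)$, $0\le\vartheta<(1-\sigma)/12$ and $u_0,u_1\in\mathcal H$. Set $k=1$.

**Step 1:** Put $w_k=u_k+\vartheta(u_k-u_{k-1})$.

**Step 2:** Take the largest $\lambda_k\in\{s,s\mu,\dots\}$ for which $v_k=\Phi_{\lambda_k}(w_k,w_k)$ and $u_{k+1}=\Phi_{\lambda_k}(w_k,v_k)$ satisfy
$$2\lambda_k\langle\mathcal Bw_k-\mathcal Bv_k,\,u_{k+1}-v_k\rangle\le\sigma\big(\|w_k-v_k\|^2+\|u_{k+1}-v_k\|^2\big)+\vartheta\|u_k-u_{k-1}\|^2. \tag{8}$$
Output $u_{k+1}$, set $k:=k+1$ and go to Step 1.

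**Remark 3.4.** Both methods store a fixed number of vectors. Inner-product tests such as (8) come from the mirror-prox method [14, 19]. The norm test (3) implies (8), by the Cauchy–Schwarz inequality.

**Lemma 3.5.** *(a) Both line searches terminate.*

*(b) Let $\{w_k\}$ be bounded, $v_k=\Phi_{\lambda_k}(w_k,w_k)$ and $w_k-v_k\to0$. Suppose that for each $k$ either $\lambda_k=s$ or (3) fails at $\lambda_k/\mu$. Then $(w_k-v_k)/\lambda_k\to0$ and $\phi_k/\lambda_k\to0$, with $\phi_k$ as in (4). Every weak sequential cluster point of $\{w_k\}$ solves (1).*

*Proof.* (a) Put $v_\lambda=\Phi_\lambda(w,w)$ and suppose that (3) fails at every trial. By (6) the points $v_\lambda$ are bounded, so $\|w-v_\lambda\|<\lambda\|\mathcal Bw-\mathcal Bv_\lambda\|/\sigma\to0$. Hence
$$\|w-v_s\|/s\le\|w-v_\lambda\|/\lambda<\|\mathcal Bw-\mathcal Bv_\lambda\|/\sigma\to0.$$
Thus $v_s=w$ and the first trial passes, a contradiction.

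(b) The first limit is clear along indices with $\lambda_k=s$. For the other indices, let $v_k'$ be the trial point for $\lambda_k/\mu$. By (6), $\|w_k-v_k'\|\le\|w_k-v_k\|/\mu\to0$ and
$$\frac{\|w_k-v_k\|}{\lambda_k}\le\frac{\|w_k-v_k'\|}{\lambda_k}<\frac{\|\mathcal Bw_k-\mathcal Bv_k'\|}{\mu\sigma}\to0.$$
It follows that $\phi_k/\lambda_k\to0$. The last claim follows from
$$b+\phi_k/\lambda_k\in\mathcal Tv_k.\qquad\square \tag{9}$$

**Theorem 3.6.** *Suppose that (1) has a solution. Then Algorithm 3.2 stops at a solution or its outputs converge weakly to one. If some run in Step 2 never ends, the convergence is linear. If $\mathcal A=\partial g$, the outputs of Algorithm 3.3 converge weakly to a solution.*

*Proof.* *Algorithm 3.2.* If $\phi_k=0$, then $v_k$ is a solution by (9). If a run never ends, (7) gives a limit $\bar x$ with
$$\|x_t-\bar x\|\le\sqrt{\varepsilon_k}(1-\ell_k^3)^t,\qquad\bar x=\Phi_{\ell_k}(\bar x,\bar x).$$
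Each step of the run uses two evaluations of $\mathcal B$ and two resolvents, so the convergence is linear.

Suppose that all runs end, and let $u^*$ be a solution. By (9) and (3),
$$\langle\phi_k,u_k-u^*\rangle\ge\langle\phi_k,u_k-v_k\rangle\ge(1-\sigma)\|u_k-v_k\|^2,\qquad\|\phi_k\|\le(1+\sigma)\|u_k-v_k\|.$$
Expanding the square gives the usual contraction estimate (cf. [5]):
$$\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-\gamma(2-\gamma)\Big(\frac{1-\sigma}{1+\sigma}\Big)^2\|u_k-v_k\|^2.$$
By Lemmas 3.5 and 2.6, $\varepsilon_k\to0$, and $u_k,v_k$ converge weakly to a solution. All outputs of run $k$ lie within $\sqrt{\varepsilon_k}$ of $v_k$, so they have the same weak limit.

*Algorithm 3.3.* Let $u^*$ be a solution, and let $\beta\ge0$ be a strong monotonicity constant of $\mathcal B$ (zero is allowed). Drop the index $k$ and write $u^+=u_{k+1}$. The subgradient inequality gives
$$\begin{aligned}\langle w-\lambda(\mathcal Bv-b)-u^+,\,u^*-u^+\rangle&\le\lambda\big(g(u^*)-g(u^+)\big),\\ \langle w-\lambda(\mathcal Bw-b)-v,\,u^+-v\rangle&\le\lambda\big(g(u^+)-g(v)\big),\\ g(u^*)-g(v)&\le\langle\mathcal Bv-b,\,v-u^*\rangle-\beta\|v-u^*\|^2.\end{aligned}$$
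Put
$$e_k=\|u_k-u^*\|^2,\qquad\Delta_k=\|u_k-u_{k-1}\|^2,\qquad D_k=\|w_k-v_k\|^2+\|u_{k+1}-v_k\|^2.$$
Combining the three inequalities with (8), we obtain
$$e_{k+1}\le\|w_k-u^*\|^2-(1-\sigma)D_k+\vartheta\Delta_k-2\lambda_k\beta\|v_k-u^*\|^2. \tag{10}$$
Moreover,
$$\|w_k-u^*\|^2=(1+\vartheta)e_k-\vartheta e_{k-1}+\vartheta(1+\vartheta)\Delta_k,\qquad\Delta_{k+1}\le3(D_k+\vartheta^2\Delta_k).$$
Following Alvarez and Attouch [3], set $E_k=e_k-\vartheta e_{k-1}+4\vartheta\Delta_k$. Since $e_{k-1}\le2e_k+2\Delta_k$ and $\vartheta+12\vartheta^2\le1$,
$$E_k\ge\tfrac12e_k,\qquad E_{k+1}\le E_k-(1-\sigma-12\vartheta)D_k-\vartheta\Delta_k. \tag{11}$$
Thus $\{u_k\}$ is bounded, $D_k\to0$ and $\vartheta\Delta_k\to0$. Also $e_k-\vartheta e_{k-1}$ converges, and hence so does $e_k$. A trial rejected by (8) violates (3), so Lemmas 3.5 and 2.6 finish the proof. $\square$

## 4 Strong Convergence

Given a solution $u^*$ and a closed subspace $V$, put $N=V^\perp$ and
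$$[x]=\max\big\{\|x-u^*\|,\ \|P_N(x-u^*)\|^{1/2}\big\}.$$

**Definition 4.1.** A solution $u^*$ is *regular* if there are a closed subspace $V$ and constants $\rho,L,\kappa>0$ such that:

- **(R1)** $b+h\in\mathcal Tu^*$ for all $h\in N$ with $\|h\|\le\rho$;
- **(R2)** $\|P_V(\mathcal Bx-\mathcal Bx')\|\le L\|x-x'\|+o([x]+[x'])$ as $x,x'\to u^*$;
- **(R3)** $\|x-u^*\|\le\kappa\|y-b\|$ whenever $y\in\mathcal Tx$ and $\|y-b\|\le\rho$.

For Algorithm 3.3 we also use the following condition, with the same $V$:

- **(R4)** $P_N(x-u^*)=O(\|x-u^*\|^2)$ as $(x,y)\to(u^*,b)$ in $G(\mathcal T)$.

Condition (R3) is Rockafellar's condition for linear convergence of the proximal point method [17]. It implies that the solution is unique. No modulus of continuity is imposed on $P_N\mathcal B$.

In this section we replace $\mathcal A$ by $\mathcal A(\cdot+u^*)+\mathcal Bu^*-b$ and $\mathcal B$ by $\mathcal B(\cdot+u^*)-\mathcal Bu^*$. This only translates the iterates. We may therefore assume $u^*=b=\mathcal B0=0$.

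**Lemma 4.2.** *Let $0$ be regular and fix $\lambda>0$. There is $C=C(\lambda)$ such that the following hold as $r\to0$ and $w,x,x'\to0$.*

*(a) If $[x],[x'],[y],[y']\le r$, then*
$$\langle\mathcal Bx-\mathcal Bx',y-y'\rangle\le L\|x-x'\|\,\|y-y'\|+o(r^2).$$

*(b) $[\Phi_\lambda(w,x)]\le C(\|w\|+\|x\|)+o([x])$.*

*(c) $\|\Phi_\lambda(w,x)-\Phi_\lambda(w,x')\|\le\lambda L\|x-x'\|+o(\|w\|+[x]+[x'])$.*

*(d) The point $p=J_{\lambda\mathcal T}w$ satisfies $p=\Phi_\lambda(w,p)$, $[p]\le C\|w\|$ and $\|w-p\|\ge\frac{\lambda}{\lambda+\kappa}\|w\|$.*

*Proof.* (a) Bound the $V$-part of the inner product by (R2). The $N$-part is at most $2r^2\|\mathcal Bx-\mathcal Bx'\|=o(r^2)$.

(b) Let $z=w-\lambda\mathcal Bx$ and $v=J_{\lambda\mathcal A}z$. By (R1), $\mathcal A0$ contains the ball of radius $\rho$ in $N$. Monotonicity therefore gives $\langle z-v,v\rangle\ge\lambda\rho\|P_Nv\|$. By continuity we may assume $\|P_Nz\|\le\lambda\rho/2$. Then
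$$\|v\|^2+\tfrac12\lambda\rho\|P_Nv\|\le\|P_Vz\|\,\|v\|,$$
so $[v]=O(\|P_Vz\|)$. Finally, (R2) gives $\|P_Vz\|\le\|w\|+\lambda L\|x\|+o([x])$.

(c) Let $v,v'$ be the two images and $r=\|w\|+[x]+[x']$. Firm nonexpansiveness, (a) and (b) give
$$\|v-v'\|^2\le\lambda\langle\mathcal Bx'-\mathcal Bx,v-v'\rangle\le\lambda L\|x-x'\|\,\|v-v'\|+o(r^2),$$
which implies (c).

(d) We have $(w-p)/\lambda\in\mathcal Tp$. This gives the fixed-point identity, and (R3) gives $\|p\|\le\kappa\|w-p\|/\lambda$, hence the last inequality. The bound on $[p]$ follows as in (b), with $\mathcal T$ in place of $\mathcal A$ and $z=w$. $\square$

**Theorem 4.3.** *If (1) has a regular solution, then Algorithm 3.2 converges linearly from every starting point.*

*Proof.* Choose $\lambda=2^{-j}$ so small that $\tau=\lambda/(\lambda+\kappa)$ satisfies
$$\lambda^2L^2\le\tau/4,\qquad\lambda^3\le\tau^2/8.$$
For $w\ne0$ near $0$, put $v=\Phi_\lambda(w,w)$, $w^+=\Phi_\lambda(w,v)$ and $p=J_{\lambda\mathcal T}w$. Applying Lemma 4.2(b) and (c) twice each, together with (d), gives
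$$[v]+[w^+]\le C_1\|w\|+o([w]),\qquad\|w^+-p\|\le\lambda^2L^2\|w-p\|+o([w]).$$
Since $\|p\|^2\le\|w\|^2-\|w-p\|^2$ and $\|w-p\|\ge\tau\|w\|$, we have $\|p\|\le\|w\|-\frac\tau2\|w-p\|$. Consequently,
$$\|w^+\|\le(1-\tau^2/4)\|w\|+o([w]).$$
Define $\Psi(w)=\|w\|+\frac{\tau^2}{16C_1}[w]$. Whenever $\Psi(w)$ is small enough,
$$\Psi(w^+)\le(1-\tau^2/8)\Psi(w),\qquad\|w-v\|+\|w-w^+\|\le C_2\Psi(w). \tag{12}$$

Suppose that the algorithm does not stop and that every run ends. The proof of Theorem 3.6 gives $\varepsilon_k\to0$. For large $k$, (9) and (R3) give $\|v_k\|\le\kappa\varepsilon_k$. Also, (9), (R1) and monotonicity give $\rho\|P_Nv_k\|\le\varepsilon_k\|v_k\|$. Hence $\Psi(v_k)=O(\varepsilon_k)$.

Take a large $k$ with $\ell_k=\lambda$. By (12), the left side of (7) is at most $C_3\varepsilon_k(1-\lambda^3)^t$ for all $t$, with $C_3$ independent of $k$. Once $C_3\sqrt{\varepsilon_k}\le\lambda^3$, this run never ends, a contradiction. Theorem 3.6 now gives linear convergence. $\square$

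**Theorem 4.4.** *Let $\mathcal A=\partial g$ and let (R1)–(R4) hold. Then Algorithm 3.3 converges linearly from all starting points, and $\lambda_k\ge\min\{s,\mu\sigma/L\}$ for all large $k$. If, in addition, $\vartheta=0$ and $\mathcal B$ is $\beta$-strongly monotone, then for all large $k$,*
$$\|u_{k+1}-u^*\|^2\le\Big(1-\min\Big\{\frac{1-\sigma}2,\ \beta s,\ \frac{\beta\mu\sigma}L\Big\}\Big)\|u_k-u^*\|^2. \tag{13}$$

*Proof.* Lemma 3.5(b) and the bound $\|u_{k+1}-v_k\|\le\lambda_k\|\mathcal Bw_k-\mathcal Bv_k\|$ show that
$$\mathcal Tu_{k+1}\ni\frac{w_k-u_{k+1}}{\lambda_k}+\mathcal Bu_{k+1}-\mathcal Bv_k\to0.$$
By (R3), $u_k\to0$. By (R4), $[u_k]=O(\|u_k\|)$.

Put $r_k^2=\|w_k\|^2+\vartheta\Delta_k$. Then $[w_k]=O(r_k)$. This is immediate if $\vartheta=0$. If $\vartheta>0$, it follows from $\|u_k\|+\|u_{k-1}\|=O(r_k)$.

Let $\bar\lambda$ be the largest trial value with $\bar\lambda L<\sigma$. Put $\bar v=\Phi_{\bar\lambda}(w_k,w_k)$, $\bar u=\Phi_{\bar\lambda}(w_k,\bar v)$ and $p=J_{\bar\lambda\mathcal T}w_k$. Lemma 4.2 gives $[\bar v],[\bar u]=O(r_k)$ and
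$$\|w_k-\bar v\|\ge(1-\bar\lambda L)\|w_k-p\|-o(r_k).$$
By Lemma 4.2(d), there is $c>0$ such that, for large $k$,
$$\|w_k-\bar v\|^2+\vartheta\Delta_k\ge cr_k^2. \tag{14}$$
By Lemma 4.2(a), the left side of (8) at $\bar\lambda$ is at most
$$\bar\lambda L\big(\|w_k-\bar v\|^2+\|\bar u-\bar v\|^2\big)+o(r_k^2).$$
In view of (14), $\bar\lambda$ passes the test for all large $k$. Thus $\lambda_k\ge\bar\lambda\ge\min\{s,\mu\sigma/L\}$, and the number of trials per iteration is bounded.

By (6), $D_k\ge\|w_k-\bar v\|^2$ for these $k$. Since $E_k\le6r_k^2$, (11) and (14) give $E_{k+1}\le qE_k$ for some $q<1$. This proves linear convergence. Estimate (13) follows from (10) and $\|u_k\|^2\le2\|u_k-v_k\|^2+2\|v_k\|^2$. $\square$

## 5 Generic Regularity

We first extend Mignot's theorem to every stratum. In $\mathbb R^d$, the case $m=d$ is essentially Lemma 2.4.

**Theorem 5.1.** *Let $\mathcal M$ be maximal monotone on a separable Hilbert space, and let $m\ge0$. The following holds for all $u\in\Sigma_m(\mathcal M)$ outside a set of $m$-dimensional Hausdorff measure zero, and for every $b\in\operatorname{ri}\mathcal Mu$. Here $N$ is the subspace parallel to $\mathcal Mu$ and $V=N^\perp$.*

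*(a) There is a bounded linear map $K:\mathcal H\to V$ such that, as $(v,y)\to(u,b)$ in $G(\mathcal M)$,*
$$P_N(v-u)=O(\|v-u\|^2),\qquad P_V(y-b)=K(v-u)+o(\|v-u\|).$$

*(b) For small $h\in V$ there are $(v_h,y_h)\in G(\mathcal M)$ with $v_h=u+h+O(\|h\|^2)$ and $y_h\to b$ as $h\to0$.*

*Proof.* If $m=0$, then $b\in\operatorname{int}\mathcal Mu$, and monotonicity forces $v=u$ when $y$ is near $b$. Assume $m\ge1$.

*Step 1: the exceptional set.* Consider the $m$-dimensional subspaces $U$ spanned by vectors from a fixed countable dense set. For each $u\in\Sigma_m(\mathcal M)$, one of them is complementary to $N$. It suffices to fix $U$ and treat the set $\Sigma$ of points for which it is. Put $W=U^\perp$ and write $v=(v_U,v_W)$.

Let $W_0$ be a countable dense subset of $W$. Let $Q\subset W$ be a closed ball with center in $W_0$ and positive rational radius $\varrho$, and let $n\in\mathbb N$. Define
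$$\Sigma_{Q,n}=\big\{u\in\Sigma:\ Q\subset P_W\{y\in\mathcal Mu:\|y\|\le n\}\big\}.$$
These countably many sets cover $\Sigma$. For $u,u'\in\Sigma_{Q,n}$, apply monotonicity to values whose $W$-components are suitable antipodal points of $Q$. This gives
$$\varrho\,\|(u-u')_W\|\le n\,\|(u-u')_U\|.$$
So $\Sigma_{Q,n}$ is a Lipschitz graph over a subset of $U$. Hence, for every Lebesgue null set $Z\subset U$, the set $\{u\in\Sigma:u_U\in Z\}$ has $m$-dimensional Hausdorff measure zero.

For $c\in W_0$, the set $\{(v_U,y_U):y\in\mathcal Mv,\ y_W=c\}$ is monotone in $U\times U$. Choose a maximal monotone extension of it. Let $Z$ be the union of the exceptional sets of these extensions in Lemma 2.4 and the boundaries of all sets $\operatorname{conv}P_U\Sigma_{Q,n}$. Then $Z$ is null. Fix $u\in\Sigma$ with $u_U\notin Z$, and fix $b\in\operatorname{ri}\mathcal Mu$.

*Step 2: coordinates.* There is a bounded linear map $\Lambda:W\to U$ with $N=\{(\Lambda c,c)\}$ and $V=\{(x,-\Lambda^*x)\}$. Describe $(v,y)\in G(\mathcal M)$ by the quadruple $(x,c,p,q)\in U\times W\times U\times W$ defined by
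$$v-u=(x,-\Lambda^*x)+(0,q),\qquad y-b=(\Lambda c,c)+(p,0). \tag{15}$$
Monotonicity becomes
$$\langle p-p',x-x'\rangle+\langle q-q',c-c'\rangle\ge0. \tag{16}$$
There is $\rho>0$ with the following properties.

1. The quadruple $(0,c,0,0)$ is a graph point whenever $\|c\|\le2\rho$.
2. Every pair $(x,c)$ with $\|x\|,\|c\|\le\rho$ occurs in some graph point.
3. For each $c$ in a dense subset $\mathcal C$ of the $\rho$-ball of $W$, there is a linear map $K_c$ such that graph points with this $c$ satisfy $p=K_cx+o(\|x\|)$.

Property 1 holds because $b\in\operatorname{ri}\mathcal Mu$. Property 3 holds whenever $b_W+c\in W_0$, by the choice of $Z$.

For property 2, consider Spingarn's partial inverse [18], which sends $(v_U,y_W)$ to $(y_U,v_W)$ for $y\in\mathcal Mv$. It is maximal monotone. Choose $Q,n$ with $u\in\Sigma_{Q,n}$ and $b_W\in\operatorname{int}Q$. The domain of the partial inverse contains $P_U\Sigma_{Q,n}\times Q$. Since $u_U\notin Z$, Lemma 2.5 shows that $(u_U,b_W)$ is interior to that domain.

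Property 1 and (16) give
$$\rho\|q\|\le\langle p,x\rangle\qquad\text{if }\|c\|\le\rho. \tag{17}$$

*Step 3: uniform bounds.* Fix $c'\in\mathcal C$ with $\|c'\|\le\rho/4$. Let $r>0$ be small, and let $(x,c,p,q)$ be a graph point with $\|x\|\le r$, $\|c\|\le\rho/4$ and $p\neq0$. Compare it with a graph point $(x',c',p',q')$, where $x'=x+rp/\|p\|$. By property 3 and (17), $p'=O(r)$ and $q'=O(r^2)$. Thus (16) and (17) yield
$$0\le-r\|p\|+\tfrac\rho2\|q\|+O(r^2)\le-\tfrac12r\|p\|+O(r^2).$$
Letting $r$ decrease to $\|x\|$ and using (17), we obtain a constant $C$ such that
$$\|p\|\le C\|x\|,\qquad\|q\|\le C\|x\|^2 \tag{18}$$
for all graph points with $x$ small and $\|c\|\le\rho/4$.

*Step 4: the derivative.* By (18) and property 2, $\|K_c\|\le C$ for small $c\in\mathcal C$. Since $\dim U<\infty$, we can choose $c^j\in\mathcal C$ with $c^j\to0$ and $K_{c^j}\to\bar K$.

Consider graph points $(x_n,c_n,p_n,q_n)$ with $0<r_n=\|x_n\|\to0$ and $c_n\to0$. By (18), we may pass to a subsequence with $x_n/r_n\to\bar x$ and $p_n/r_n\to\bar p$. For $x'\in U$, compare with graph points whose first two coordinates are $(r_nx',c^j)$. Dividing (16) by $r_n^2$ and letting $n\to\infty$ gives
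$$\langle\bar p-K_{c^j}x',\,\bar x-x'\rangle\ge-C(1+\|x'\|^2)\|c^j\|.$$
Hence $\langle\bar p-\bar Kx',\bar x-x'\rangle\ge0$ for every $x'\in U$. Letting $x'$ approach $\bar x$ from each direction gives $\bar p=\bar K\bar x$.

Therefore $p=\bar Kx+o(\|x\|)$ as $(x,c)\to0$. Together with (15) and (18), this proves (a). For (b), take a graph point with $x=h_U$ and $c=0$. $\square$

**Remark 5.2.** The covering by Lipschitz graphs in Step 1 is classical; see Zajíček [24] and Alberti–Ambrosio [2]. For convex functions, Alberti [1] proved second-order rectifiability of the singular sets. The splitting $V\oplus N$ and the quadratic normal scale appear in the $\mathcal U$-Lagrangian theory of [11]. What we need from Theorem 5.1 is the expansion at all nearby graph points, for every relative interior value $b$ and any monotone operator.

The next lemma spreads information on $\mathcal B$ from a surface to a neighborhood.

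**Lemma 5.3.** *Let $V$ be a closed subspace. Suppose that for small $h\in V$ there are points $v_h=u^*+h+O(\|h\|^2)$ such that*
$$\|P_V(\mathcal Bv_h-\mathcal Bv_{h'})\|\le L\|h-h'\|+o(\|h\|+\|h'\|).$$
*Then (R2) holds with the same $L$.*

*Proof.* Let $[x]\le r$, $h=P_V(x-u^*)$ and $q=P_V(\mathcal Bx-\mathcal Bv_h)$. It suffices to show that $q=o(r)$, uniformly in $x$.

Assume $q\ne0$, fix $\epsilon\in(0,1)$, and put $e=q/\|q\|$ and $h'=h+\epsilon re$. Then $x-v_{h'}=-\epsilon re+O(r^2)$. Monotonicity and continuity of $\mathcal B$ give
$$0\le\langle\mathcal Bx-\mathcal Bv_{h'},x-v_{h'}\rangle=-\epsilon r\langle\mathcal Bx-\mathcal Bv_{h'},e\rangle+o(r^2).$$
By hypothesis, $\langle\mathcal Bx-\mathcal Bv_{h'},e\rangle\ge\|q\|-L\epsilon r-o(r)$. Hence $\|q\|\le L\epsilon r+o(r)$. Since $\epsilon$ is arbitrary, the claim follows. $\square$

**Lemma 5.4.** *Let $S$ be an embedded $C^2$ submanifold of $\mathcal H=\mathbb R^d$. For almost every $b$, each solution $u^*\in S$ of (1) satisfies (R1), with $N$ the normal space of $S$ at $u^*$.*

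*Proof.* Let $m=\dim S$. There is nothing to prove if $m=d$. Otherwise cover $S$ by countably many pieces of the form $\psi(x)=(x,\chi(x))$ in suitable orthonormal coordinates, with $x$ in a closed ball of $\mathbb R^m$ and $\chi$ of class $C^2$. Fix one piece and $R\in\mathbb N$. Consider the compact set of pairs $(x,b)$ with $b\in\mathcal T\psi(x)$ and $\|b\|\le R$.

Let $c$ consist of the last $d-m$ coordinates of $b$, and put $p=D\psi(x)^\top b$. For two such pairs, monotonicity and Taylor's formula give
$$\langle p-p',x-x'\rangle\ge-C\|x-x'\|^2.$$
With $\zeta=p+(C+1)x$, we obtain $\|x-x'\|\le\|\zeta-\zeta'\|$.

Let $E\subset\mathbb R^d$ be the compact set of resulting pairs $(\zeta,c)$. On $E$, both $x$ and $p$ are Lipschitz functions of $\zeta$ alone. Hence
$$b=\big(p-D\chi(x)^\top c,\ c\big)$$
is a Lipschitz function of $(\zeta,c)$. For fixed $\zeta$, it is an affine bijection from the $c$-space onto a translate of the normal space.

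Each slice $E_\zeta$ is convex, since $\mathcal T\psi(x)$ is convex. By Fubini's theorem, the Borel set $\{(\zeta,c)\in E:c\notin\operatorname{int}E_\zeta\}$ is null. Its Lipschitz image is null as well. Outside that image, (R1) holds. $\square$

**Theorem 5.5** (Main theorem). *Let Assumption 3.1 hold.*

*(a) Suppose that $\mathcal H$ is separable and $\mathcal A+\mathcal B$ is strongly monotone. For each $m\ge0$ there is a set $Z_m$ of $m$-dimensional Hausdorff measure zero such that (R1)–(R4) hold for every $u^*\in\Sigma_m(\mathcal A)\setminus Z_m$ and every $b\in\operatorname{ri}(\mathcal A+\mathcal B)u^*$.*

*(b) Suppose that $\mathcal H=\mathbb R^d$ and $\mathcal B$ is stratified. Then (1) has a regular solution for almost every $b$ in the range of $\mathcal A+\mathcal B$. If $\mathcal A$ and $\mathcal B$ are definable in the same o-minimal structure, (R1)–(R4) hold for almost every such $b$.*

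*For all these $b$, Algorithm 3.2 converges linearly from every starting point. If $\mathcal A=\partial g$, so does Algorithm 3.3 in case (a) and in the definable case of (b).*

*Proof.* (a) Let $Z_m$ be the union of the exceptional sets in Theorem 5.1 for $\mathcal T$ and $\mathcal A$. The subspaces $N$ and $V$ are the same for both operators. Condition (R1) follows from $b\in\operatorname{ri}\mathcal Tu^*$, (R3) from strong monotonicity, and (R4) from Theorem 5.1(a).

Take $(v_h,y_h)$ from Theorem 5.1(b) for $\mathcal T$. Then $(v_h,y_h-\mathcal Bv_h)\to(u^*,b-\mathcal Bu^*)$ in $G(\mathcal A)$. Subtracting the expansions for the two operators gives
$$P_V(\mathcal Bv_h-\mathcal Bu^*)=(K_{\mathcal T}-K_{\mathcal A})h+o(\|h\|).$$
Lemma 5.3 yields (R2).

(b) Lemma 2.4, applied to $\mathcal T^{-1}$, gives (R3) for almost every $b$ in the range. Discard also the null sets of Lemma 5.4 for all manifolds in Definition 2.3. Let $S$ be one of these manifolds containing $u^*$, and let $V$ be its tangent space there. Then (R1) holds.

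Near $u^*$, write $S$ as a $C^2$ graph $v_h=u^*+h+O(\|h\|^2)$ over $V$. The map $h\mapsto\mathcal Bv_h$ is Lipschitz near $0$, so Lemma 5.3 gives (R2).

In the definable case, choose the manifolds $S$ definable. The set $\{y:\emptyset\ne\mathcal T^{-1}y\subset S\}$ is then definable and contains $b$. After discarding the boundaries of these sets, $b$ is an interior point. All nearby graph points $(x,y)$ therefore have $x\in S$, which gives (R4).

The final assertions follow from Theorems 4.3 and 4.4. $\square$

**Remark 5.6.** The regularity assertion in (b) fails for some continuous $\mathcal B$. On $\mathbb R$, take $\mathcal A=0$ and let $\mathcal B$ be the identity plus the Cantor function. The image of the Cantor set has measure one. For $b$ in this image, (R1) forces $V=\mathbb R$, and (R2) fails.

## 6 Examples

### 6.1 Sparse signal recovery

Let $\mathcal H=\mathbb R^d$ or $\ell^2$, and let $\mathcal A=\partial\|\cdot\|_1$. Every point of $D(\mathcal A)$ has finite support, and $\Sigma_m(\mathcal A)$ consists of the vectors with exactly $m$ nonzero entries. Strict complementarity means that $|b_i-(\mathcal Bu^*)_i|<1$ off the support.

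**Corollary 6.1.** *Let $\mathcal B$ satisfy Assumption 3.1 and be $\beta$-strongly monotone. Let $I$ be a nonempty finite index set. For almost every signal $u^*$ with support $I$, both algorithms converge linearly for every $b$ that makes $u^*$ a strictly complementary solution.*

*Suppose also that $\mathcal B$ is a gradient, that $u^*$ is uniformly distributed on $[-2,2]^I\times\{0\}$, and that $|(\mathcal Bu)_i|\le M$ on this cube for $i\in I$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, for every such $b$, Algorithm 3.3 with $\vartheta=0$ eventually satisfies (13) with $L=|I|M/(2\delta)$.*

*Proof.* The first claim is Theorem 5.5(a), with $V=\mathbb R^I$. For the second, $P_V\mathcal B|_V$ has a symmetric positive semidefinite derivative $K$ at almost every $u^*$. Lemma 5.3 with $v_h=u^*+h$ gives (R2) for any $L\ge\operatorname{tr}K$.

Each $(\mathcal Bu)_i$ is nondecreasing in $u_i$, so integration in that variable gives $\mathbb E\,K_{ii}\le2M/4$. Now apply Markov's inequality to $\operatorname{tr}K$. $\square$

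Thus a bound on the *values* of $\mathcal B$ replaces the Lipschitz constant. The eventual rate depends neither on the ambient dimension nor on a modulus of continuity.

### 6.2 Failure of the norm test

On $\mathcal H=\mathbb R\times\mathbb C=\mathbb R^3$, for $0<\nu\le1/2$, define
$$\mathcal A=\partial\big(\tfrac12x^2+\tfrac12|y|^2+|y|\big),\qquad\mathcal B(x,y)=\big(0,\ \omega|y|^{\nu-1}y\big),\qquad\omega=\sqrt{1-\nu}+i\sqrt\nu, \tag{19}$$
with $\mathcal B(x,0)=0$.

In the radial and angular directions, the symmetric part of the $y$-Jacobian of $\mathcal B$ is $|y|^{\nu-1}$ times a matrix with positive trace and determinant $\nu(1-\nu)-\nu(1-\nu)^2/4>0$. By continuity, $\mathcal B$ is monotone on all of $\mathcal H$. The operator $\mathcal A$ is strongly monotone and has full domain. Both are semialgebraic for rational $\nu$.

For every $b=(b_1,b_2)$ with $|b_2|<1$, the solution is $u^*=(b_1,0)$. It satisfies (R1)–(R4) with $V=\mathbb R\times\{0\}$, because $P_V\mathcal B=0$ and nearby graph points have $y=0$. So Algorithms 3.2 and 3.3 converge linearly for all these $b$.

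**Theorem 6.2.** *Fix $s>0$, $\mu,\sigma\in(0,1)$ and $\gamma\in(0,2)$. Consider (3)–(4), either with $\theta_k=1$ or with (5). For every sufficiently small $\nu>0$ there is $\bar\vartheta>0$ with the following property for problem (19). For every $b$ with $|b_2|<1$, there is a nonempty open set of starting points $u_0=u_1$ such that, whenever $0\le\vartheta_k\le\bar\vartheta$,*
$$\|u_k-u^*\|\asymp k^{-\nu/(1-\nu)},\qquad\lambda_k\to0.$$

*Proof.* Under either rule, (3) gives constants $0<\theta_-\le\theta_+$ and $q<1$, depending only on $\sigma$ and $\gamma$, such that
$$\theta_-\le\theta_k\le\theta_+,\qquad\|u_{k+1}-v_k\|\le q\|w_k-v_k\|. \tag{20}$$
For $\theta_k=1$ take $q=\sigma$. For (5), use the bounds $(1-\sigma)\|w_k-v_k\|\le\|\phi_k\|\le(1+\sigma)\|w_k-v_k\|$ and $\langle w_k-v_k,\phi_k\rangle\ge(1-\sigma)\|w_k-v_k\|^2$, together with
$$\|u_{k+1}-v_k\|^2=\|w_k-v_k\|^2-\gamma(2-\gamma)\langle w_k-v_k,\phi_k\rangle^2/\|\phi_k\|^2.$$

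*Constants.* Choose $0<T_2<T_3<1/\sigma$ with $T_2^2+\mu^2/4>\sigma^{-2}$. Put
$$Z=(\sigma^{-2}-T_3^2)^{-1/2},\qquad M=1+ZT_3.$$
Choose $T_1\in(0,T_2)$ and $q'$ with $q(1+ZT_1)<q'<1$, and put $T_0=T_1/(2M+2)$. Let $\nu$ be so small that $a_0=\theta_-\mu\sigma\sqrt\nu$ satisfies $(a_0/2)^\nu\ge T_2/T_3$.

Write $w-u^*=(\xi,\eta)$ and $t=\xi/|\eta|^\nu$. We show that the points $w_k$ remain in
$$\mathcal K=\{0<\xi<\xi_0,\ \ T_0\le t\le T_3\},$$
where $\xi_0$ is small and may depend on $b$.

*One step from $\mathcal K$.* For a trial value $\lambda$, put $\zeta=\lambda|\eta|^{\nu-1}$. If $\zeta>\mu\sigma$ and $\xi_0$ is small, then $|\eta|/\lambda+|\eta|^\nu\le1-|b_2|$. The second component of $v$ is therefore zero, and
$$w-v=(d,\eta),\qquad d=\frac{\lambda\xi}{1+\lambda}=\frac{\zeta t|\eta|}{1+\lambda}.$$
The norm test becomes
$$\sigma^{-2}\le\zeta^{-2}+\frac{t^2}{(1+\lambda)^2}.$$
The first trial has large $\zeta$, and a trial with $\mu\sigma<\zeta\le\sigma$ passes. So the accepted value lies in $(\mu\sigma,Z]$. If $t\ge T_2$, a trial with $2<\zeta\le2/\mu$ passes for small $\xi_0$, so the accepted value exceeds $2$. Throughout $\mathcal K$,
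$$d\asymp\xi^{1/\nu},\qquad\lambda\asymp\xi^{(1-\nu)/\nu}, \tag{21}$$
with constants independent of $b$, $\xi_0$ and $\bar\vartheta$.

The update is $u_{k+1}-u^*=(\xi-\theta d,\ a\eta)$, where $a=1+\theta(\zeta\omega-1)$. The imaginary part of $a$, estimate (20) and the real part of $a$ give, respectively,
$$|a|\ge a_0,\qquad|a|\le q(1+Zt)\le M,\qquad|a|\ge1+\theta_-(\sqrt2-1)\ \text{ if }t\ge T_2. \tag{22}$$

*Induction.* Start in the interior of $\mathcal K$, and write $u_k-w_k=(\alpha_k,\beta_k)$. We prove that $w_k\in\mathcal K$, $0\le\alpha_k\le d_k$ and $|\beta_k|\le|\eta_k|$. This holds for $k=1$.

Suppose that it holds for $k$. Since $u_{k+1}-w_{k+1}=\vartheta_{k+1}(u_k-u_{k+1})$,
$$0\le\alpha_{k+1}\le\bar\vartheta(1+\theta_+)d_k,\qquad|\beta_{k+1}|\le\bar\vartheta(M+2)|\eta_k|. \tag{23}$$
Moreover, $\xi_{k+1}=\xi_k-\theta_kd_k-\alpha_{k+1}$ and $\eta_{k+1}=a\eta_k-\beta_{k+1}$.

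For small $\bar\vartheta$, (22) and (23) show that $R=|\eta_{k+1}/\eta_k|$ satisfies
$$a_0/2\le R\le M+1,\qquad R\ge1\ \text{ if }t_k\ge T_2,\qquad R\le q'\ \text{ if }t_k\le T_1.$$
For small $\xi_0$, (21) gives $\max\{\frac12,(q')^\nu\}\le\xi_{k+1}/\xi_k\le1$. As $t_{k+1}=t_k(\xi_{k+1}/\xi_k)R^{-\nu}$, we obtain:

- If $t_k\ge T_2$, then $t_{k+1}\le t_k$. Otherwise $t_{k+1}\le T_2(a_0/2)^{-\nu}\le T_3$.
- If $t_k\le T_1$, then $t_{k+1}\ge t_k$. Otherwise $t_{k+1}\ge T_0$.

Thus $w_{k+1}\in\mathcal K$. By (21), $d_{k+1}\asymp d_k$. Hence (23) completes the induction if $\bar\vartheta$ is small enough.

Finally, $\xi_k-\xi_{k+1}\asymp\xi_k^{1/\nu}$, so $\xi_{k+1}^{1-1/\nu}-\xi_k^{1-1/\nu}\asymp1$. Therefore
$$\|u_k-u^*\|\asymp\xi_k\asymp k^{-\nu/(1-\nu)},$$
and $\lambda_k\to0$ by (21). $\square$

**Remark 6.3.** For Tseng's rule, $|a|=\zeta>\mu\sigma$, so the same proof works with $\omega=1$ and real $y$. Slow convergence then occurs for
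$$\min_{u\in\mathbb R^2}\ \tfrac12\|u-b\|^2+|u_2|+\frac{|u_2|^{1+\nu}}{1+\nu},$$
with the last term treated by forward steps.

In Theorem 6.2 the iterates stay off the active line. The next example shows that keeping them on it does not rescue the norm test.

**Example 6.4.** Let $W:[0,1]\to\mathbb R^2$ be the standard parametrization of the von Koch curve. Then $\|W(x)-W(x')\|\asymp|x-x'|^\nu$ with $\nu=\log3/\log4$. On the segment $S=[0,1]\times\{0\}\subset\mathbb R^3$, prescribe the values $x^2/2$ and the continuous gradient field $(x,W(x))$.

By [4], such data on a compact set extend to a convex $C^1$ function if their first-order Taylor remainders are uniformly $o(|x-x'|)$ and are positive between distinct points. Here the remainder is $(x-x')^2/2$. Let $\mathcal B$ be the gradient of an extension, and let $\mathcal A=\partial(\frac12\|\cdot\|^2+\iota_S)$, where $\iota_S$ is the indicator function.

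For $0<b_1<2$, the solution is $(b_1/2,0)$. It satisfies (R1)–(R4), with (R2) given by Lemma 5.3. Algorithm 3.3 therefore converges linearly.

Now run (2) with the norm test, from a point of $S$ with small error $\xi\ne0$. Since $\|w-v\|\le2\lambda|\xi|$, the test forces $\lambda\le C(\lambda|\xi|)^{1-\nu}$. One step changes $\xi$ by $O(\lambda|\xi|)=O(|\xi|^{1/\nu})$. Consequently $|\xi_k|\ge ck^{-\nu/(1-\nu)}$.

## 7 Conclusion

Linear convergence without Lipschitz continuity fails in general for Tseng's method and the contraction-type method, even on open sets of semialgebraic data. An extragradient-type method recovers it generically. For strongly monotone problems in separable Hilbert spaces, with $\mathcal B$ uniformly continuous on bounded sets, this holds at almost every point of each finite-dimensional stratum under strict complementarity. For stratified $\mathcal B$ on $\mathbb R^d$, it holds for almost every solvable right-hand side. We have not treated strata of infinite dimension or bounded the length of the initial phase.
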